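# CONTINUOUS TRAINING CANNOT COLLAPSE THE LORA LADDER: SHARP WORST-CASE PRICES OF INVARIANCE ON TRAINED ZOOS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The task symmetries of LoRA form a ladder $\mathrm{GL}_r\supsetneq\mathrm O(r)\supsetneq\mathrm{SP}_r\supsetneq\{I_r\}$, and a predictor with more invariance than its target must err somewhere in weight space. A model zoo contains only trained weights, so a well-chosen training algorithm might remove this error. We determine how much it can remove in the worst case. We allow any algorithm that depends continuously on a sequence of gradually changing rank-$r$ tasks and approximately fits the last one. The tasks must be able to turn through slightly more than a right angle, for which two rounds suffice. At width $p\ge2r$, every such algorithm outputs two factorizations of exactly the same function whose $\ell_1$ gradient norms, for some loss, differ by a factor of at least $\sqrt r$. One algorithm never exceeds $\sqrt r$. For $p\ge3r$ we find the optimal factor for every norm applied to the two gradient blocks. For $p\ge r(r+5)/2$, every such algorithm also outputs some factorization together with its negative. At these widths, training can close either of the first two gaps of the ladder, but never both, and never the third.

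## 1 INTRODUCTION

Meta-models that read LoRA adapters (Hu et al., 2021) are often built to ignore how the update was factorized (Putterman et al., 2024; Han et al., 2026). For factors $A,B\in\mathbb R^{r\times p}$, the update $A^\top B$ is unchanged by the gauge transformations

$$C\cdot(A,B)=(CA,\;C^{-\top}B),\qquad C\in\mathrm{GL}_r. \tag{1}$$

Anonymous (2026) showed that many prediction targets keep only part of this symmetry. Euclidean sensitivity keeps $\mathrm O(r)$, the $\ell_1$ gradient norm keeps the signed permutations $\mathrm{SP}_r$, and distance from an initialization keeps nothing. Imposing a larger group causes an irreducible error.

Those lower bounds let the weights range over whole orbits, and the accompanying LoRA zoo is stored in random gauges. That work notes that training partly fixes the gauge, and leaves open the cost of invariance on trained zoos. The difference can be large. Along suitably initialized gradient flow, Euclidean sensitivity is a function of $A^\top B$ (Arora et al., 2018; Marcotte et al., 2026), so the first gap of the ladder disappears. Could a better training algorithm remove the other gaps too?

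**Approach.** We optimize over training algorithms, assuming only continuity in the data and an approximate fit. The algorithm may have unlimited memory and may see all its tasks in advance. We construct a family of task sequences that is indexed by rotations and can be contracted to a single sequence. A parity argument then forces the algorithm to output prescribed factorizations, up to a positive definite stretch.

Under the task model of Section 2, our contributions are as follows.

- **Every rotation is reached (Section 3).** For $p\ge2r$, there are functions at which every trained zoo contains every factorization, up to a stretch. The functions agree exactly even when training is only approximate.
- **The optimal price of $\mathrm{GL}_r$-invariance (Section 4).** For $p\ge2r$, the smallest achievable worst-case ratio between $\ell_q$ gradient norms of functionally identical outputs is $r^{|1/q-1/2|}$. For $p\ge3r$ and any norm $N$ on the gradient blocks, it is the largest $N$-operator norm of an orthogonal matrix.
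- **A sharp limit on sign breaking (Section 5).** Training can make the distances to any $r(r+1)/2$ initializations with $B=0$ predictable by an $\mathrm{SP}_r$-invariant model. For $p\ge r(r+5)/2$, an explicit list with one more initialization defeats every algorithm.
- **The trained ladder (Section 6).** For $p\ge r(r+5)/2$, we determine exactly which pairs of levels training can identify.

## 2 Trainers and Their Zoos

Let $r\ge2$ and $p\ge2r$. Two pairs of rank-$r$ factors have the same product exactly when they lie on one orbit of (1). A *frame* is a matrix $U\in\mathbb R^{r\times p}$ with $UU^\top=I_r$, and $\Pi_U=U^\top U$ is its projector. We fix $U_0=[\,I_r\;\;0\,]$ and write $\|\cdot\|$ for the operator norm.

A *task* is a matrix $Y\in\mathbb R^{p\times p}$ of rank $r$, with loss $\frac12\|A^\top B-Y\|_F^2$. Let $\angle(Y,Y')$ be the largest principal angle between the column spaces of two tasks. A *curriculum* is a sequence of tasks $(Y_1,\dots,Y_K)$ with $\angle(Y_{t-1},Y_t)\le\theta$ for all $t$, where $Y_0=\Pi_{U_0}$.

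**Definition 2.1 (Trainer).** An *$\varepsilon$-trainer* is a continuous map from curricula to pairs $\mathbf w=(A,B)$ such that $\|A^\top B-Y_K\|\le\varepsilon$ whenever every $Y_t$ is within $3\varepsilon$, in operator norm, of a rank-$r$ orthogonal projector. It is *exact* if $A^\top B=Y_K$ on all curricula. Its *zoo* $\mathcal Z$ is the set of its outputs whose product has rank $r$.

Our lower bounds hold for all $\varepsilon$-trainers, and our constructions are exact. Except in Appendix A, we assume

$$0\le\varepsilon\le\tfrac14,\qquad 2\varepsilon\le\theta<\tfrac\pi2,\qquad K\theta\ge\tfrac\pi2+2\varepsilon. \tag{2}$$

One valid choice is $K=2$, $\theta=\pi/3$ and $\varepsilon=1/4$.

**Running example: gradient methods.** A fixed number of steps of gradient descent, momentum, or Adam with a positive stabilizer is continuous in the tasks. This holds from any fixed initialization, including one with $B=0$. For these methods, the only hypothesis is that they fit the last task of well-conditioned curricula. Appendix F verifies it for gradient descent with small $\theta$ and a balanced start.

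A target agrees on $\mathcal Z$ with an $H$-invariant predictor exactly when it is constant on the intersection of $\mathcal Z$ with each $H$-orbit. We therefore study these intersections.

## 3 Which Gauges Does Training Reach?

We begin with what a trainer can achieve.

**Proposition 3.1 (Closing one gap).** *(a) Some exact trainer has the property that $\mathbf w,\,C\cdot\mathbf w\in\mathcal Z$ with $C\in\mathrm{GL}_r$ implies $C\in\mathrm O(r)$. (b) Some exact trainer has the property that $\mathbf w,\,C\cdot\mathbf w\in\mathcal Z$ with $C\in\mathrm O(r)$ implies $C\in\mathrm{SP}_r$.*

The first trainer keeps $AA^\top=I_r$. The second keeps $AA^\top$ diagonal with distinct entries. Both are variants of familiar normalizations (Section 7). The next theorem limits every possible normalization. Let

$$\mathcal V=\{\text{frames }V:\ VU_0^\top=0\}.$$

**Theorem 3.2 (Every rotation is reached).** *Let $\mathcal Z$ be the zoo of an $\varepsilon$-trainer, and let $V\in\mathcal V$.*

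1. *For every factorization $\mathbf w$ of $\Pi_V$, there is a symmetric positive definite $P$ with $P\cdot\mathbf w\in\mathcal Z$.*
2. *For every unit vector $u\in\mathbb R^r$, there is $C\in\mathrm{GL}_r$ such that $C\cdot(V,V)\in\mathcal Z$ and $Ce_1$ is a positive multiple of $u$.*

The proof (Appendix C) follows the frames $\cos(s)U_0+\sin(s)QV$ for $Q\in\mathrm O(r)$. At $s=\pi/2$ they all define the same task. Near $s=0$, continuity forces the trainer to follow them. The resulting dependence on $Q$ has odd degree, which no continuous deformation can remove.

## 4 The Optimal Price of Full Invariance

### 4.1 A Formula for Every Norm

Let $f(x;A,B)$ be any model that depends smoothly on $A^\top B$, and let $\mu$ be a data distribution. For a norm $N$ on $\mathbb R^{r\times p}$ and $q\in[1,\infty]$, define

$$T_{f,\mu}(\mathbf w)=\int\big\|\big(N(\nabla_Af),\,N(\nabla_Bf)\big)\big\|_q\,\mathrm d\mu(x). \tag{3}$$

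When $N$ is the entrywise $\ell_q$ norm, these are the $\ell_q$ gradient targets of Anonymous (2026).

**Definition 4.1 (Distortion).** The distortion of a zoo is the supremum of $T_{f,\mu}(\mathbf w')/T_{f,\mu}(\mathbf w)$ over $\mathbf w,\mathbf w'\in\mathcal Z$ with the same product, and over $f,\mu$ with $0<T_{f,\mu}(\mathbf w)<\infty$.

The best $\mathrm{GL}_r$-invariant prediction in multiplicative error is the geometric mean of the extreme values on an orbit. Its worst-case error is thus the square root of the distortion. On the whole weight space, rescaling makes the distortion infinite.

**Theorem 4.2 (Optimal distortion).** *If $p\ge3r$, the minimum distortion over all $\varepsilon$-trainers is*

$$D(N)=\max_{Q\in\mathrm O(r)}\ \max_{X\ne0}\ \frac{N(QX)}{N(X)}. \tag{4}$$

*An exact trainer attains it. For the $\ell_q$ gradient targets, $p\ge2r$ suffices and $D(N)=r^{|1/q-1/2|}$.*

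Theorem 3.2 gives no control over $P$, so a trainer might try to compensate for each rotation by a stretch. This fails because the two gradient blocks are stretched by $P^{-1}$ and $P$.

**Lemma 4.3 (Opposite stretches).** *Suppose $N(RX)\le N(X)$ for all $R\in\mathrm O(r)$. Then $N(PX)\,N(P^{-1}X)\ge N(X)^2$ for every symmetric positive definite $P$.*

Both proofs are in Appendix D. Formula (4) assigns a price to the noncompact group $\mathrm{GL}_r$ without choosing a prior on it. For the nuclear norm, $D(N)=1$. For the $\ell_1$ norm, which gives the first-order progress of sign descent and of Adam's idealized first step, $D(N)=\sqrt r$.

### 4.2 One Target That Defeats Every Trainer

The model $f$ in the lower bound of Theorem 4.2 depends on the trainer. For the sparsity ratio used in the experiments of Anonymous (2026), it can be fixed in advance.

**Corollary 4.4 (Sparsity ratio).** *Fix $V\in\mathcal V$. There is a model $f$, linear in $A^\top B$, such that for every $\varepsilon$-trainer, $\|\nabla f\|_1/\|\nabla f\|_2$ takes every value in $[1,\sqrt r]$ on the outputs with product $\Pi_V$.*

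## 5 Signs and Reference-Based Targets

The last level of the ladder contains the squared distances to initializations $(R,0)$,

$$T_R(A,B)=\|A-R\|_F^2+\|B\|_F^2.$$

Every nontrivial group in the ladder contains $-I_r$, so its predictors cannot distinguish $\mathbf w$ from $-\mathbf w$. A trainer can help by recording sign information in $AA^\top$, which has

$$m=r(r+1)/2$$

free entries. We show that no trainer can do more.

**Theorem 5.1 (Capacity for sign breaking).**

1. *For any $R_1,\dots,R_m$, there is an exact trainer on whose zoo each $T_{R_j}$ agrees with an $\mathrm{SP}_r$-invariant predictor.*
2. *If $p\le m$, there is an exact trainer on whose zoo every target agrees with an $\mathrm{SP}_r$-invariant predictor.*
3. *Let $p\ge m+2r$ and $R_j=[\,0_{r\times(r+j)}\;\;I_r\;\;0\,]$ for $j=0,\dots,m$. The zoo of every $\varepsilon$-trainer contains a pair $\mathbf w,-\mathbf w$ with $T_{R_j}(\mathbf w)\ne T_{R_j}(-\mathbf w)$ for some $j$.*

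Items 1 and 3 give the exact number of references that training can always accommodate in wide layers. Items 2 and 3 locate, within an additive $2r$, the width at which $\mathrm{SP}_r$-invariance must lose information. For rank $16$, it can be lossless for $p\le136$ and cannot be for $p\ge168$. The lower bound is a Borsuk–Ulam argument on pairs of curricula (Appendix E).

## 6 The Trained Ladder

Say that a trainer *lets $H$ serve $H'$* if, on its zoo, every $H'$-invariant target agrees with an $H$-invariant predictor.

**Theorem 6.1 (The trained ladder).** *Let $p\ge r(r+5)/2$. For groups $H\supsetneq H'$ of the ladder, the following table shows whether some $\varepsilon$-trainer lets $H$ serve $H'$.*

| | $H'=\mathrm O(r)$ | $H'=\mathrm{SP}_r$ | $H'=\{I_r\}$ |
|---|---|---|---|
| $H=\mathrm{GL}_r$ | yes | no | no |
| $H=\mathrm O(r)$ | | yes | no |
| $H=\mathrm{SP}_r$ | | | no |

*Proof.* The positive entries are Proposition 3.1. Theorem 4.2 for the $\ell_1$ norm excludes $(\mathrm{GL}_r,\mathrm{SP}_r)$. Theorem 5.1(3) gives the last column, since $m+2r=r(r+5)/2$. □

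## 7 Related Work

**Task symmetries.** The ladder and its targets are due to Anonymous (2026), building on the rescaling argument of Dinh et al. (2017). Their separating examples transform the weights by hand. Ours are outputs of the training algorithm, even when it is designed to avoid them.

**Gauge fixing by training.** Gradient flow conserves $AA^\top-BB^\top$ (Arora et al., 2018; Du et al., 2018). The closest work on which quantities this determines is by Marcotte et al. (2026). They show that relaxed balanced initializations make the induced metric a function of the product, and that the product and conservation laws do not recover the factors. The first positive entry of Theorem 6.1 is therefore known in substance. Castin et al. (2026) impose diagonal Gram matrices through an SVD, an idea also behind Proposition 3.1(b). These works analyze particular dynamics. Our lower bounds cover all continuous trainers and have matching constructions.

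**Topological obstructions.** Dym et al. (2024) prove that rotations of sufficiently large point clouds admit no continuous canonicalization. Baker & Wampler (1988) give related obstructions to cyclic tracking in robotics. Such results exclude a single consistent representative per orbit. They do not say how far apart the representatives of a history-dependent algorithm must be.

**Sources of the methods.** The quarter turn in Section 3 is the classical contraction of $\mathrm O(r)$ inside the Stiefel manifold for $p\ge2r$. Our parity argument follows the homotopy proof of the Borsuk–Ulam theorem (Matoušek, 2003, Section 2.2). Schick et al. (2011) prove a parametrized version of that theorem. Our contribution is to turn these tools into optimal bounds for weight-space targets, including under inexact training.

## 8 Conclusion

Restricting the LoRA ladder to trained weights lowers the price of invariance, but only to a definite limit. For continuous trainers under (2), the $\ell_1$ distortion can fall from infinity to $\sqrt r$ and no further. In wide layers, training can always preserve $r(r+1)/2$ distances to initializations under $\mathrm{SP}_r$-invariance, but not always one more. These limits come from the topology of low-rank factorization and do not depend on the choice of optimizer.

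## A Limitations and Future Work

Our bounds are worst-case over curricula. They do not estimate the average error on an existing zoo. We also leave open whether $\mathrm O(r)$ can serve $\{I_r\}$ when $p<r(r+5)/2$.

None of the three kinds of hypothesis can simply be dropped.

- **Continuity.** A discontinuous algorithm can choose one factorization of each $Y_K$. Then $\mathrm{GL}_r$ serves $\{I_r\}$.
- **Total angle.** If $K\theta<\pi/2$, one application of (5) below transports $U_0$ directly to the column space of $Y_K$. The output depends only on $Y_K$. The threshold in (2) is therefore sharp for $\varepsilon=0$.
- **Width.** For $(r,p)=(3,4)$, choose unit normals $n_t$ to the column spaces, with $n_0$ fixed and $\langle n_t,n_{t-1}\rangle>0$. Let $A$ have the quaternion products $\mathbf i n_K,\mathbf j n_K,\mathbf k n_K$ as rows, and let $B=AY_K$. Outputs with equal products agree up to sign, so the distortion is $1$. We do not claim that $2r$ is the smallest sufficient width.

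## B Notation and a Parity Lemma

Matrix inner products are Frobenius products. The space $\mathrm{Sym}$ of symmetric $r\times r$ matrices has dimension $m$. Each $C\in\mathrm{GL}_r$ has a unique polar decomposition $C=P\Omega$ with $P\succ0$ and $\Omega\in\mathrm O(r)$. Both factors are continuous in $C$, and we write $\Omega=\operatorname{pol}(C)$. The largest principal angle satisfies the triangle inequality.

If $\Gamma$ is the derivative of $f$ with respect to $A^\top B$, then $\nabla_Af=B\Gamma^\top$ and $\nabla_Bf=A\Gamma$. Hence a gradient $(X,X')$ at $\mathbf w$ becomes $(C^{-\top}X,\,CX')$ at $C\cdot\mathbf w$.

The following is a standard form of the homotopy invariance of intersection numbers modulo two.

**Lemma B.1 (Parity).** *Let $\mathcal X$ and $\mathcal N$ be smooth manifolds of equal dimension without boundary. Let a group $\Lambda$ of order one or two act smoothly on both, freely on $\mathcal X$, and fixing $y\in\mathcal N$. Let $\Psi_\lambda:\mathcal X\to\mathcal N$, $\lambda\in[0,1]$, be a continuous homotopy of equivariant maps such that $\{(\lambda,x):\Psi_\lambda(x)=y\}$ is compact. Suppose $\Psi_0$ is smooth, $y$ is a regular value of $\Psi_0$, and $\Psi_0^{-1}(y)$ is a single orbit. Then $\Psi_1$ attains $y$.*

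*Proof.* Define $\sigma_\lambda[x]=[x,\Psi_\lambda(x)]$, a map between the manifolds $\mathcal X/\Lambda$ and $(\mathcal X\times\mathcal N)/\Lambda$. The set $\mathcal S=(\mathcal X\times\{y\})/\Lambda$ is a submanifold of codimension $\dim\mathcal X$ and a closed subset. The map $\sigma_0$ meets it transversally in one point.

Suppose $\sigma_1$ misses $\mathcal S$. Apply smooth approximation and transversality (Hirsch, 1976, Chapters 2–3) in a relatively compact neighborhood of $\sigma^{-1}(\mathcal S)$, keeping $\sigma_0$ fixed and $\sigma_1$ disjoint from $\mathcal S$. The preimage of $\mathcal S$ becomes a compact one-dimensional manifold with exactly one boundary point. This is impossible. □

## C Proofs for Section 3

### C.1 Proof of Proposition 3.1

Given a curriculum, let $\Pi_t$ project orthogonally onto the column space of $Y_t$. Define

$$U_t=(U_{t-1}\Pi_tU_{t-1}^\top)^{-1/2}\,U_{t-1}\Pi_t. \tag{5}$$

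By induction, the eigenvalues of the matrix in parentheses are squared cosines of principal angles, so they are at least $\cos^2\theta>0$. Thus $U_t$ is a frame with projector $\Pi_t$, and it is continuous in the curriculum.

Let $U\mapsto P(U)\succ0$ be any continuous map on frames. With $U=U_K$, set

$$A=P(U)\,U,\qquad B=P(U)^{-1}\,UY_K. \tag{6}$$

Then $A^\top B=\Pi_KY_K=Y_K$, so (6) is an exact trainer. It satisfies $AA^\top=P(U)^2$.

For (a), take $P\equiv I_r$. If $\mathbf w$ and $C\cdot\mathbf w$ are outputs, then $CC^\top=I_r$.

For (b), take $P\equiv\operatorname{diag}(1,\dots,r)$. If $\mathbf w$ and $C\cdot\mathbf w$ are outputs and $C$ is orthogonal, then $C$ commutes with $P^2$. Hence $C$ is diagonal with entries $\pm1$. □

### C.2 A Contractible Family of Curricula

The variable $z$ in the next lemma perturbs the last task so as to cancel the trainer's error.

**Lemma C.1.** *For every $\varepsilon$-trainer there are continuous maps $C_\lambda(V,z)\in\mathrm{GL}_r$ and $E(V,z)\in\mathbb R^{p\times p}$, defined for $\lambda\in[0,1]$, $V\in\mathcal V$ and $z\in\mathbb R^{p\times p}$, such that:*

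1. *$\|E(V,z)\|\le\varepsilon$.*
2. *$C_0$ is a constant orthogonal matrix $\Omega_*$.*
3. *If $z+E(V,z)=0$, then $C_1(V,z)\cdot(V,V)\in\mathcal Z$.*

*Proof. Perturbed tasks.* Let $U$ be a frame and $\|z\|\le\varepsilon$. Put $M=\Pi_U+z$ and

$$Y(U,z)=MU^\top(UMU^\top)^{-1}UM.$$

This is continuous in $(U,z)$. In blocks adapted to the row space of $U$ and its complement,

$$Y(U,z)=\begin{pmatrix}I+z_{11}&z_{12}\\ z_{21}&z_{21}(I+z_{11})^{-1}z_{12}\end{pmatrix}.$$

It has rank $r$, and $\|Y(U,z)-\Pi_U\|\le2\varepsilon+\varepsilon^2/(1-\varepsilon)\le3\varepsilon$. Its column space is the graph of $z_{21}(I+z_{11})^{-1}$. Therefore

$$\angle(Y(U,z),\Pi_U)\le\arctan\frac{\varepsilon}{1-\varepsilon}\le2\varepsilon.$$

*Curricula.* For $V\in\mathcal V$, the matrices $U(s)=\cos(s)U_0+\sin(s)V$ satisfy $U(s)U(s')^\top=\cos(s-s')I_r$. They are frames, and for $s,s'\in[0,\pi/2]$ their row spaces are at angle $|s-s'|$.

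Let $\bar z$ be the radial retraction of $z$ onto $\{\|z\|\le\varepsilon\}$, and let $s_t=\min\{t\theta,\pi/2\}$. For $\tau\in[0,1]$, define

$$Y_t=\Pi_{U(\tau s_t)}\quad(t<K),\qquad Y_K=Y\big(U(\tau\pi/2),\,\tau\bar z\big).$$

The first $K-1$ steps have angle at most $\theta$. The last has angle at most $\pi/2-s_{K-1}+2\varepsilon$, which is at most $\theta$ by (2). This is therefore a curriculum to which the fitting guarantee applies. Let $(A,B)$ be the output. It is continuous in $(\tau,V,z)$.

*The maps.* Write $U=U(\tau\pi/2)$ and $G_\tau(V,z)=AU^\top$. Since $UY_KU^\top=I_r+\tau U\bar zU^\top$,

$$\|G_\tau^\top BU^\top-I_r\|\le2\varepsilon<1.$$

So $G_\tau$ is invertible. At $\tau=0$, neither the curriculum nor $U$ depends on $(V,z)$, so $G_0$ is constant.

Set $\Omega_*=\operatorname{pol}(G_0)$. For $\lambda\le\frac12$, let $C_\lambda$ follow a fixed path in $\mathrm{GL}_r$ from $\Omega_*$ to $G_0$. For $\lambda\ge\frac12$, let $C_\lambda=G_{2\lambda-1}$. Let $E=A^\top B-Y_K$ at $\tau=1$. Items 1 and 2 follow.

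*Cancellation.* Suppose $z+E=0$. Then $\|z\|\le\varepsilon$, so $\bar z=z$. At $\tau=1$ we obtain

$$A^\top B=Y(V,z)-z=\begin{pmatrix}I&0\\0&*\end{pmatrix}.$$

The rank is at most $r$, so the last block vanishes and $A^\top B=\Pi_V$. Hence $(A,B)=C\cdot(V,V)$ for some $C$, and $C=AV^\top=C_1(V,z)$. □

### C.3 Proof of Theorem 3.2

*Item 1.* Write $\mathbf w=G\cdot(V,V)$. Absorbing $\operatorname{pol}(G)$ into $V$, we may assume $G\succ0$. On $\mathcal X=\mathcal N=\mathrm O(r)\times\mathbb R^{p\times p}$, define

$$\Psi_\lambda(Q,z)=\Big(\operatorname{pol}\big(C_\lambda(QV,z)\,Q\,G^{-\lambda}\big),\;\;z+\lambda E(QV,z)\Big).$$

The map $\Psi_0(Q,z)=(\Omega_*Q,z)$ is a diffeomorphism. All solutions of $\Psi_\lambda=(I_r,0)$ satisfy $\|z\|\le\varepsilon$, so they form a compact set. Lemma B.1, with trivial $\Lambda$, gives a solution at $\lambda=1$.

At this solution, $P=C_1(QV,z)QG^{-1}$ is positive definite. By Lemma C.1(3), the zoo contains

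$$C_1(QV,z)\cdot(QV,QV)=PG\cdot(V,V)=P\cdot\mathbf w.$$

*Item 2.* Take $G=I_r$. Replace $\operatorname{pol}$ by the orthogonal factor of the QR decomposition with positive diagonal. This map is also continuous and fixes $\mathrm O(r)$ pointwise. Choose $R\in\mathrm O(r)$ with $Re_1=u$, and apply the same argument with $y=(R,0)$. The zoo contains $C\cdot(V,V)$ for some $C$ with QR factor $R$. Then $Ce_1$ is a positive multiple of $u$. □

## D Proofs for Section 4

*Proof of Lemma 4.3.* Choose $F$ of dual norm one with $\langle F,X\rangle=N(X)$, and put $S=XF^\top$. For every $r\times r$ matrix $M$,

$$\operatorname{tr}(MS)=\langle F,MX\rangle\le N(MX).$$

In particular, $\operatorname{tr}(RS)\le N(X)=\operatorname{tr}S$ for all $R\in\mathrm O(r)$. The maximum of the left side is the nuclear norm of $S$. A matrix whose trace equals its nuclear norm is symmetric positive semidefinite. Cauchy–Schwarz now gives

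$$N(X)^2=\langle P^{1/2}S^{1/2},P^{-1/2}S^{1/2}\rangle^2\le\operatorname{tr}(PS)\operatorname{tr}(P^{-1}S)\le N(PX)\,N(P^{-1}X).\qquad\square$$

*Proof of Theorem 4.2. Upper bound.* Use the trainer of Proposition 3.1(a). Outputs with the same product differ by an orthogonal matrix, which multiplies both gradient blocks. Each block norm grows by a factor of at most $D(N)$, and so does (3).

*Two outputs.* Fix any $\varepsilon$-trainer, and let $Q,X$ attain (4). Since $p\ge3r$, there is $V\in\mathcal V$ with $XV^\top=0$. Theorem 3.2(1) gives $\mathbf w=(A,B)\in\mathcal Z$ with product $\Pi_V$. Applying it again to $Q\cdot\mathbf w$ gives $\mathbf w'=PQ\cdot\mathbf w\in\mathcal Z$ with $P\succ0$.

*The model.* Both $A$ and $B$ have the row space of $V$, so $AX^\top=BX^\top=0$. Their pseudoinverses satisfy $AA^+=BB^+=I_r$. Define the fixed matrix

$$\Gamma=A^+X+(B^+X)^\top.$$

Then $A\Gamma=X$ and $B\Gamma^\top=X$. Take $f(x;A',B')=\langle\Gamma,A'^\top B'\rangle$ and any probability measure $\mu$. The gradient is $(X,X)$ at $\mathbf w$ and $(P^{-1}QX,\,PQX)$ at $\mathbf w'$.

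*The ratio.* The matrix $QX$ maximizes $N$ on its $\mathrm O(r)$-orbit. Also, $\|(a,b)\|_q\ge2^{1/q}\sqrt{ab}$ for $a,b\ge0$. Lemma 4.3 gives

$$T_{f,\mu}(\mathbf w')\ge2^{1/q}N(QX)=2^{1/q}D(N)\,N(X)=D(N)\,T_{f,\mu}(\mathbf w).$$

*Entrywise norms.* Comparing $\ell_q$ with $\ell_2$ in each column gives $D(N)\le r^{|1/q-1/2|}$. For equality, let only the first column of $X$ be nonzero, and put $u=r^{-1/2}(1,\dots,1)^\top$. If $q\le2$, take this column to be $e_1$ and choose $Qe_1=u$. If $q\ge2$, take it to be $u$ and choose $Qu=e_1$. Every $V\in\mathcal V$ has zero first column, so $XV^\top=0$ holds already for $p\ge2r$. □

*Proof of Corollary 4.4.* Let $n$ be the first coordinate vector of $\mathbb R^p$, so that $Vn=0$. Take $f=\langle\Gamma,A^\top B\rangle$ with $\Gamma=V^\top e_1n^\top$. At $C\cdot(V,V)$, the gradient is $(0,\,Ce_1n^\top)$. Its sparsity ratio is $\|Ce_1\|_1/\|Ce_1\|_2$. By Theorem 3.2(2), this attains $\|u\|_1$ for every unit vector $u$. These values fill $[1,\sqrt r]$. □

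## E Proofs for Section 5

**Lemma E.1 (Recording signs).** *For every linear map $\varphi:\mathbb R^{r\times p}\to\mathrm{Sym}$, there is an exact trainer with the following property. If $\mathbf w=(A,B)$ and $S\cdot\mathbf w$ are outputs, with $S\in\mathrm{SP}_r\setminus\{I_r\}$, then $S=-I_r$ and $\varphi(A)=0$.*

*Proof.* Choose $P_*\succ0$ with distinct diagonal entries and no zero entries. Suppose $SP_*S^\top=P_*$ with $S\in\mathrm{SP}_r$. The diagonal entries force $S$ to be diagonal, and the other entries then force $S=\pm I_r$.

For small $\delta>0$ and every frame $U$, the map $P\mapsto P_*+\delta\varphi(PU)$ is a contraction of $\mathrm{Sym}$, uniformly in $U$. Its fixed point $P(U)$ is continuous in $U$ and tends uniformly to $P_*$ as $\delta\to0$. Since $\mathrm{SP}_r$ is finite, we can fix $\delta>0$ so that $P(U)\succ0$ and

$$SP(U)S^\top\ne P(U')\quad\text{for all frames }U,U'\text{ and all }S\in\mathrm{SP}_r\setminus\{\pm I_r\}. \tag{7}$$

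Use this map in (6). Every output satisfies

$$(AA^\top)^{1/2}=P(U)=P_*+\delta\varphi(A). \tag{8}$$

Replacing $A$ by $SA$ conjugates the left side by $S$. If both are outputs, (7) gives $S=\pm I_r$. For $S=-I_r$, (8) gives $\varphi(A)=\varphi(-A)$, so $\varphi(A)=0$. □

*Proof of Theorem 5.1.* We use the identity

$$T_R(-\mathbf w)-T_R(\mathbf w)=4\langle A,R\rangle. \tag{9}$$

*Item 1.* Identify $\mathrm{Sym}$ with $\mathbb R^m$, and apply Lemma E.1 to $\varphi(A)=(\langle A,R_j\rangle)_{j=1}^m$. By (9), each $T_{R_j}$ is constant on the intersection of the zoo with each $\mathrm{SP}_r$-orbit.

*Item 2.* Let $\varphi(A)$ be the first row of $A$, padded with zeros. It is nonzero because $A$ has rank $r$. The zoo therefore meets each $\mathrm{SP}_r$-orbit at most once.

*Item 3, an odd family of frames.* For $x$ in the unit sphere $\mathbb S^m\subset\mathbb R^{m+1}$, put $M(x)=\sum_{j=0}^mx_jR_j$. Let $j$ be the first index with $x_j\ne0$. Columns $r+j+1,\dots,2r+j$ of $M(x)$ form a triangular matrix with diagonal $x_j$. Hence $M(x)$ has rank $r$, and

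$$V(x)=\big(M(x)M(x)^\top\big)^{-1/2}M(x)$$

is a continuous map into $\mathcal V$ with $V(-x)=-V(x)$.

*Item 3, the homotopy.* Let $\mathcal Y=\mathrm O(r)\times\mathbb R^{p\times p}$. For $\xi=(Q,z)\in\mathcal Y$, take the polar decomposition

$$C_\lambda(QV(x),z)\,Q=P_\lambda(x,\xi)\,\Omega_\lambda(x,\xi),$$

and set $\psi_\lambda(x,\xi)=\big(\Omega_\lambda(x,\xi),\;z+\lambda E(QV(x),z)\big)$. By Lemma C.1(3),

$$\psi_1(x,\xi)=(I_r,0)\quad\Longrightarrow\quad P_1(x,\xi)\cdot(V(x),V(x))\in\mathcal Z. \tag{10}$$

Give $\mathcal X=\mathbb S^m\times\mathcal Y\times\mathcal Y$ the free involution $(x,\xi,\xi')\mapsto(-x,\xi',\xi)$. Give $\mathcal N=\mathcal Y\times\mathcal Y\times\mathrm{Sym}$ the involution $(a,b,S)\mapsto(b,a,-S)$. The dimensions agree, and $y=((I_r,0),(I_r,0),0)$ is fixed.

Choose a linear surjection $J:\mathbb R^{m+1}\to\mathrm{Sym}$. The following maps are equivariant:

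$$\Psi_\lambda(x,\xi,\xi')=\Big(\psi_\lambda(x,\xi),\;\psi_\lambda(-x,\xi'),\;(1-\lambda)Jx+\lambda\big[P_\lambda(x,\xi)-P_\lambda(-x,\xi')\big]\Big).$$

Solutions of $\Psi_\lambda=y$ have $\|z\|,\|z'\|\le\varepsilon$, so they form a compact set. At $\lambda=0$,

$$\Psi_0(x,\xi,\xi')=\big((\Omega_*Q,z),\;(\Omega_*Q',z'),\;Jx\big).$$

Its solutions have $\xi=\xi'=(\Omega_*^\top,0)$ and $x=\pm x_*$, where $x_*$ is a unit vector spanning $\ker J$. They form one orbit. They are regular points because $J$ restricts to an isomorphism on $x_*^\perp$.

*Item 3, conclusion.* Lemma B.1 gives a solution at $\lambda=1$. There, $P_1(x,\xi)$ and $P_1(-x,\xi')$ equal a common $P\succ0$. By (10), the zoo contains both

$$\mathbf w=P\cdot(V(x),V(x))\qquad\text{and}\qquad P\cdot(V(-x),V(-x))=-\mathbf w.$$

For $A=PV(x)$,

$$\sum_{j=0}^mx_j\langle A,R_j\rangle=\langle PV(x),M(x)\rangle=\operatorname{tr}\Big(P\big(M(x)M(x)^\top\big)^{1/2}\Big)>0.$$

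Some $\langle A,R_j\rangle$ is therefore nonzero, and (9) completes the proof. □

## F Gradient Descent Is a Trainer

**Proposition F.1.** *Let $0<2\varepsilon\le\theta\le1/(100\sqrt r)$. Run gradient descent on the tasks in order, starting from $(U_0,U_0)$. With a small enough step size and a suitable fixed number of steps per task, this is an $\varepsilon$-trainer.*

*Proof.* The output is polynomial in the tasks, hence continuous. Consider a curriculum whose tasks are within $3\varepsilon$ of rank-$r$ orthogonal projectors.

*Consecutive tasks.* Suppose $\|Y-\Pi\|\le3\varepsilon$, and let $\Pi'$ project onto the column space of $Y$. Since the ranks agree,

$$\|\Pi-\Pi'\|=\|(I-\Pi')\Pi\|=\|(I-\Pi')(\Pi-Y)\|\le3\varepsilon.$$

Thus $\|Y_t-Y_{t-1}\|\le12\varepsilon+\theta\le7\theta$. It follows that $\|Y_t-Y_{t-1}\|_F\le7\sqrt{2r}\,\theta\le1/10$.

*Gradient flow.* The flow preserves $AA^\top=BB^\top$. With $W=A^\top B$, this gives $A^\top A=(WW^\top)^{1/2}$ and $B^\top B=(W^\top W)^{1/2}$.

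Suppose the residual $\Delta=W-Y$ has $\|\Delta\|_F\le1/8$ at the start of task $Y$. This bound persists because the loss decreases. Hence $\sigma_r(W)\ge1-3\varepsilon-1/8\ge3/4$.

Use blocks adapted to the singular vectors of $W$. Since $Y$ has rank $r$,

$$\Delta_{22}=-\Delta_{21}(W_{11}-\Delta_{11})^{-1}\Delta_{12},$$

so $\|\Delta_{22}\|_F\le\frac85\|\Delta\|_F^2\le\frac15\|\Delta\|_F$. Therefore

$$-\frac{\mathrm d}{\mathrm dt}\,\tfrac12\|\Delta\|_F^2=\|B\Delta^\top\|_F^2+\|A\Delta\|_F^2\ge\sigma_r(W)\big(\|\Delta\|_F^2-\|\Delta_{22}\|_F^2\big)\ge\tfrac12\|\Delta\|_F^2.$$

After a time depending only on $\varepsilon$, we have $\|\Delta\|_F\le\varepsilon/2$. The initial point fits $Y_0$ exactly, and $\varepsilon/2+1/10\le1/8$. By induction, the argument applies to every task.

*Discretization.* The tasks and trajectories stay in a fixed bounded set, and the vector field is polynomial. Euler's method therefore converges uniformly over these curricula on the fixed time horizon. A small enough step gives final error at most $\varepsilon$. □
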